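\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\newenvironment{proof}{\begin{trivlist}
                       \item[]{\bf Proof.}
                       \hspace{0cm}}{\hfill $\Box$
                       \end{trivlist}}

\def\Re{\mathop{\rm Re}}

\begin{document}

\title{A short proof of the discrepancy principle\\
for the dynamical systems gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The gradient flow for a solvable equation $Au=f$ is considered, where $A$ is a
bounded linear operator in a Hilbert space and the data have error at most
$\delta$. The flow starts orthogonally to the null space of $A$, with residual
greater than $C\delta$, where $C>1$. A short proof is given of the known theorem
that the residual equals $C\delta$ at exactly one time, and that the flow stopped
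at this time converges to the minimal-norm solution as $\delta\to0$. The proof
rests on one inequality, obtained by subtracting two derivatives. It does not use
the spectral theorem, convergence for exact data, or the limiting behavior of the
stopping time, and it gives an explicit error bound.
\end{abstract}

\section{Introduction}

The gradient version of the Dynamical Systems Method (DSM, see \cite{Rbook}) is
also known as asymptotical regularization or Showalter's method. The main theorem
of Hoang and Ramm \cite[Theorem 3]{HR} justifies the discrepancy principle for it.
The purpose of this note is to prove that theorem more simply.

Throughout, $A$ is a bounded linear operator in a real or complex Hilbert space
$H$, with null space $\mathcal N$. The equation
\begin{equation}
\label{eq}
Au=f
\end{equation}
is assumed solvable, and $y\perp\mathcal N$ is its solution of minimal norm. The
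data $f_\delta$ satisfy $\|f_\delta-f\|\le\delta$. Fix $u_0\perp\mathcal N$,
independent of $\delta$, and define the exact and the noisy trajectory by
\begin{align}
\dot u&=-A^*(Au-f), & u(0)&=u_0, \label{exact}\\
\dot u_\delta&=-A^*(Au_\delta-f_\delta), & u_\delta(0)&=u_0. \label{noisy}
\end{align}
Put $h(t):=\|Au_\delta(t)-f_\delta\|$. The theorem in question says that if
$1<C<2$ and $h(0)>C\delta$, then the equation $h(t)=C\delta$ has exactly one root
$t_\delta$, and $u_\delta(t_\delta)\to y$ as $\delta\to0$.

Three approaches to results of this kind are known to us.
The proof in \cite{HR} establishes, in turn, that $u(t)\to y$ (by the spectral
theorem), that $t_\delta\to\infty$, that the error does not increase on
$[0,t_\delta]$, and that $u_\delta(t)\to u(t)$ for fixed $t$. Similar schemes are
used for nonlinear problems in \cite{HNS}, \cite{T}.
The classical theory of linear methods \cite{EHN}, \cite{V82}, \cite{VV} estimates
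the exact error and the propagated noise separately, by functional calculus, and
requires a proof that $\delta^2t_\delta\to0$.
Jin and Wang \cite[Theorem 2.9]{JW} treat a more general flow in Banach spaces
without spectral theory. They derive an energy inequality for the dual problem,
prove that $\delta^2t_\delta\to0$, estimate the dual variable, and conclude by weak
compactness.

Here these steps are replaced by the inequality
\begin{equation}
\label{main}
\|u_\delta(t)-y\|^2+t\big(h^2(t)-\delta^2\big)
\le\|w_0\|\,\|w_0-A^*z\|+\big(h(t)+\delta\big)\|z\|,
\end{equation}
where $w_0:=u_0-y$, and $t\ge0$ and $z\in H$ are arbitrary. Its right-hand side
depends on time only through the residual, which is the quantity that the stopping
rule prescribes. Hence nothing has to be known about the size of $t_\delta$.

Several ingredients are borrowed. The intermediate estimate \eqref{compare} below
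is a case of an inequality for spectral regularization methods that goes back to
Vainikko (see \cite{V83}, \cite{VV}, and its use for convergence rates in
\cite{NST}), where it is obtained by functional calculus.\footnote{This attribution
and description are from memory; they have not been checked against the full
texts.} This is the closest earlier work. The left-hand side of \eqref{main} also
arises from \cite[Lemma 2.4]{JW}, but the bound obtained there,
$\|w_0-A^*z\|^2+\|z\|^2/t$, is useful only for large $t$. Bounding the squared
error by an inner product with a fixed vector is the usual way to treat variational
regularization \cite{R03}, and approximating $w_0$ by $A^*z$ is the device of
approximate source conditions (see, e.g., \cite{Hein}).

Our contribution is the proof: a derivation of \eqref{compare} by cancelling a term
common to two derivatives, and the reduction of the theorem to \eqref{main}. No
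result from the papers cited above is used.

\section{Results}

Problems \eqref{exact} and \eqref{noisy} are linear with bounded coefficients, so
each has a unique solution on $[0,\infty)$. Let $T:=A^*A$ and $Q:=AA^*$, and let
$B$ be either of these operators. The exponentials $e^{-tB}$, defined by their
power series, are selfadjoint and form a group. The solutions of $\dot x=-Bx$ are
$x(t)=e^{-tB}x(0)$, and their norms do not increase, because
\begin{equation}
\label{decay}
\frac{d}{dt}\|x\|^2=-2\langle Bx,x\rangle\le0.
\end{equation}
The only other fact needed is that the range of $A^*$ is dense in
$\mathcal N^\perp$. Since $w_0=u_0-y\perp\mathcal N$, it gives
\begin{equation}
\label{dense}
\inf_{z\in H}\|w_0-A^*z\|=0.
\end{equation}

\subsection{The basic inequality}

\begin{thm}
\label{thm1}
Let $\delta\ge0$ and $\|f_\delta-f\|\le\delta$. Then \eqref{main} holds for all
$t\ge0$ and $z\in H$.
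\end{thm}

\begin{proof}
Write
$$
w:=u-y,\qquad w_\delta:=u_\delta-y,\qquad v:=Au_\delta-f_\delta,\qquad
v_0:=v(0),\qquad g:=f_\delta-f.
$$
Then $\dot w=-Tw$, $\dot w_\delta=-A^*v$, and $Aw_\delta=v+g$. Both $v$ and $Aw$
solve $\dot x=-Qx$, so
\begin{equation}
\label{res}
v(t)=e^{-tQ}v_0,\qquad Aw(t)=e^{-tQ}(v_0+g).
\end{equation}
By \eqref{decay} and \eqref{res}, the function $h=\|v\|$ is nonincreasing, and
\begin{equation}
\label{bounds}
\|w(t)\|\le\|w_0\|,\qquad \|Aw(t)\|\le h(t)+\delta.
\end{equation}

We compare two functions that both equal $\|w_0\|^2$ at $t=0$. Using \eqref{res}
and $\langle e^{-tQ}v_0,v_0\rangle=\|e^{-tQ/2}v_0\|^2=h^2(t/2)$, we find
\begin{align*}
\frac{d}{dt}\|w_\delta(t)\|^2
&=-2\Re\langle v(t),v(t)+g\rangle\\
&=-2h^2(t)-2\Re\langle v(t),g\rangle,\\[1mm]
\frac{d}{dt}\langle w(t),w_0\rangle
&=-\langle e^{-tQ}(v_0+g),v_0+g\rangle\\
&=-h^2(t/2)-2\Re\langle v(t),g\rangle-\langle e^{-tQ}g,g\rangle.
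\end{align*}
In particular, $\langle w(t),w_0\rangle$ is real. The only term of unknown sign is
the same in both derivatives, and it cancels when they are subtracted. Since
$\langle e^{-tQ}g,g\rangle\le\delta^2$, integration gives
$$
\|w_\delta(t)\|^2-\langle w(t),w_0\rangle
\le\int_0^t\big(\delta^2+h^2(s/2)-2h^2(s)\big)\,ds
=t\delta^2-2\int_{t/2}^t h^2(s)\,ds.
$$
As $h$ is nonincreasing, it follows that
\begin{equation}
\label{compare}
\|w_\delta(t)\|^2+t\big(h^2(t)-\delta^2\big)\le\langle w(t),w_0\rangle.
\end{equation}
The right-hand side equals $\langle w(t),w_0-A^*z\rangle+\langle Aw(t),z\rangle$,
so \eqref{bounds} and the Cauchy--Schwarz inequality yield \eqref{main}.
\end{proof}

\subsection{Exact data and a priori stopping}

The next statement is not needed for the discrepancy principle. We include it
because it recovers Theorems 1 and 2 of \cite{HR} at once, the latter under the
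classical condition $\delta^2t_\delta\to0$ in place of $\delta t_\delta\to0$.

\begin{thm}
\label{thm2}
Let $u_0\perp\mathcal N$. Then $u(t)\to y$ as $t\to\infty$. If $t_\delta\to\infty$
and $\delta^2t_\delta\to0$ as $\delta\to0$, then $u_\delta(t_\delta)\to y$.
\end{thm}

\begin{proof}
For $t>0$ one has $h\|z\|-th^2\le\|z\|^2/(4t)$, so \eqref{main} implies
$$
\|u_\delta(t)-y\|^2\le\|w_0\|\,\|w_0-A^*z\|+\frac{\|z\|^2}{4t}+\delta\|z\|+t\delta^2.
$$
With $\delta=0$ this is a bound for $\|u(t)-y\|^2$. In either of the two limits the
last three terms tend to zero for fixed $z$. Now apply \eqref{dense}.
\end{proof}

\subsection{Discrepancy principle}

The following theorem contains \cite[Theorem 3]{HR}.

\begin{thm}
\label{thm3}
Fix $u_0\perp\mathcal N$ and $C>1$. Suppose that $\delta>0$,
$\|f_\delta-f\|\le\delta$, and $\|Au_0-f_\delta\|>C\delta$. Then there is exactly
one $t_\delta>0$ with $\|Au_\delta(t_\delta)-f_\delta\|=C\delta$. For every
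$z\in H$,
\begin{equation}
\label{error}
\|u_\delta(t_\delta)-y\|^2\le\|w_0\|\,\|w_0-A^*z\|+(C+1)\delta\|z\|,
\end{equation}
and
\begin{equation}
\label{limit}
\lim_{\delta\to0}\|u_\delta(t_\delta)-y\|=0.
\end{equation}
\end{thm}

\begin{proof}
{\it Existence.} Inequality \eqref{main} with $z=0$ gives
$h^2(t)\le\delta^2+\|w_0\|^2/t$, so $h(t)<C\delta$ for large $t$. Since $h$ is
continuous and $h(0)>C\delta$, a root $t_\delta$ exists.

{\it Uniqueness.} By \eqref{decay}, the residual $v=Au_\delta-f_\delta$ satisfies
$\frac{d}{dt}\|v\|^2=-2\|A^*v\|^2$. The function $A^*v$ solves $\dot x=-Tx$, and
$e^{-tT}$ is invertible, so $A^*v$ vanishes either everywhere or nowhere. We have
just seen that $h=\|v\|$ is not constant. Hence it is strictly decreasing.

{\it Convergence.} Since $h(t_\delta)=C\delta\ge\delta$, inequality \eqref{main} at
$t=t_\delta$ gives \eqref{error}. Therefore
$$
\limsup_{\delta\to0}\|u_\delta(t_\delta)-y\|^2\le\|w_0\|\,\|w_0-A^*z\|
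\qquad\text{for every } z\in H,
$$
and \eqref{limit} follows from \eqref{dense}.
\end{proof}

\begin{rem}{\rm
The convergence argument applies to any times $t_\delta$ for which
$h(t_\delta)\ge\delta$ and $h(t_\delta)\to0$. In particular, it covers the critical
level $C=1$ (cf.\ \cite{V83}) whenever the equation $h(t)=\delta$ has a root.
}\end{rem}

\begin{rem}{\rm
If $w_0=A^*z$, then \eqref{error} becomes the familiar estimate
$\|u_\delta(t_\delta)-y\|^2\le(C+1)\delta\|z\|$. The factor $C+1$ cannot be lowered
in general. Indeed, let $H=\mathbb R$, $A=1$, $f=0$, $f_\delta=\delta$, and
$u_0=z>(C+1)\delta$. Then $u_\delta(t_\delta)=(C+1)\delta$, and the ratio of the
two sides is $(C+1)\delta/z$, which can be arbitrarily close to $1$.
}\end{rem}

\section{Concluding remarks}

The complete proof of the discrepancy principle consists of the proofs of
Theorems~\ref{thm1} and~\ref{thm3}. It departs from \cite{HR} at the term
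$\Re\langle v(t),f_\delta-f\rangle$ in the derivative of the squared error.
Estimating this term, as is done there, shows that the error does not increase
before $t_\delta$, and three further limit arguments are then needed to show that
it becomes small. Cancelling the term bounds the error directly. The existence of
the stopping time, convergence under the discrepancy principle, convergence for
exact data, and the a priori rule are then all read off from the single inequality
\eqref{main}.

\end{document}
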